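# On the Uniform Closure of Sum Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A set pooling network accepts point clouds of every size, so a natural measure of its expressive power is its uniform closure over all cardinalities at once. Bueno and Hylton [3] determined this closure for max-pooling and average-pooling. They left open the case of sum-pooling, that is, of standard DeepSets. We settle this case for decoders with two or more hidden layers and the usual activations. The underlying compact space consists of extended-real functionals satisfying three explicit axioms. Among targets that depend continuously on the shape, distribution and size of a cloud, we characterize the approximable ones at every decoder depth. From depth two onward we also give the best possible error exactly. The answer depends on the encoder through a hull operation. With two ReLU layers in the encoder, DeepSets approximates everything that PointNet and normalized-DeepSets do. With analytic activations it approximates no nonconstant Hausdorff-continuous function, whatever the decoder.

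## 1 Introduction

*PointNet* [10] and *Deep Sets* [17] process a finite subset $A$ of a compact domain $\Omega$ with a pointwise encoder $\varphi$, a pooling operation, and a decoder $\rho$. The three common variants are

$$\rho\Big(\max_{a\in A}\varphi(a)\Big),\qquad \rho\Big(\frac1{|A|}\sum_{a\in A}\varphi(a)\Big),\qquad \rho\Big(\sum_{a\in A}\varphi(a)\Big).$$

The main result of [3], its Theorem 3.4, is a universal approximation theorem (UAT) for the first two. Over clouds of all sizes, they approximate exactly the functions that are uniformly continuous for the Hausdorff metric $d_H$ and the 1-Wasserstein metric $d_W$, respectively. The method does not apply to sums, which are unbounded. Section 3.4 of [3] asks what the right compact space for sums would be, and suggests that it may depend on the activations. We extend the theorem to this case in the following ways.

**A Compact Space for Sum-Pooling:** We define a compact space of *extended counting measures* by linearity, positivity and an integrality inequality, and prove that point clouds are dense in it (Theorem 3.3). The bounded functions approximable by DeepSets with at least two hidden decoder layers are exactly the continuous functions on this space that depend only on the encoder's features (Theorem 3.4).

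**Shape and Distribution Together:** We consider a class of targets containing both classes of [3]. A target in this class is approximable if and only if, for large clouds, it does not distinguish a shape from its *hull*. One hidden decoder layer suffices if and only if, in addition, shape and distribution contribute additively (Theorem 3.5). For deeper decoders we compute the optimal error of every target in the class (Theorem 4.2).

**Dependence on the Encoder:** Different feature spaces always give different closures (Theorem 4.1). Elementary targets already show the difference. On $[0,1]^N$ with $N\ge2$, the optimal uniform errors are as follows.

| Encoder | Center of mass | Diameter | Distance from the cube's center to the cloud |
|---|---|---|---|
| Analytic (tanh, softplus, GELU), any depth | $0$ | $\sqrt N/2$ | $\sqrt N/4$ |
| ReLU, one hidden layer | $0$ | $0$ | at least $1/4$ |
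| ReLU, two or more hidden layers | $0$ | $0$ | $0$ |

The nonzero errors in the first row are attained by constants. Even discontinuous decoders cannot reduce them (Theorem 4.3).

**Other Poolings and Infinite Sets:** Our framework recovers the theorem of [3] and extends it to medians and other quantiles (Corollary 3.2). It also gives universality on infinite sets for Hausdorff-continuous targets while keeping sum-pooling (Corollary 3.7).

**Related work.** Yao, Levin and Díaz [16], building on [9], extend the average-pooling theorem to a wider family of compact sets of measures. They also prove universality of a reweighted sum-pooling model on compact subsets of $\ell_p$. There the points of an input must tend to the origin uniformly, so the collection of all clouds in $\Omega$ is not covered.

The closest positive result is due to Rosenbluth, Tönshoff and Grohe [11]. They show that ReLU graph networks with sum aggregation can simulate mean and max aggregation on bounded features, uniformly in size. Together with [3], this already gives the last row of the table for sufficiently deep decoders. Lemma 2.2(b) adapts their simulation of the mean. They do not determine the closure.

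Khalife and Tonelli-Cueto [6] separate ReLU from sigmoid-like activations for logical queries on graphs. For bounded cardinality, Amir et al. [1] show that analytic encoders can make sum-pooling injective while piecewise linear ones cannot. Our table shows the opposite ranking for approximation over unbounded cardinality.

Van Nuland [14] determined the uniform closure on $\mathbb R^n$ of sigmoidal networks with at least two hidden layers, and showed that one hidden layer is weaker. Our preparatory Proposition 3.1 adapts that result. The compactification of $\mathbb R^n$ by linear functionals is the astral space of [4], and extended-real linear functionals are also studied in [15]. Compactification by test functions is used for networks in [7]. The new issues here are positivity and integrality: a cloud can neither subtract points nor use fractions of them.

## 2 Preliminaries

Throughout, $\Omega\subseteq\mathbb R^N$ is nonempty, compact and without isolated points. Neighborhoods are relative to $\Omega$. Proofs not given in the main text are in the appendix.

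### 2.1 Poolings and Multisets

Let $\mathcal F(\Omega)$ be the set of nonempty finite subsets of $\Omega$. A **pooling** $p$ is a sequence of symmetric maps $p_n:\mathbb R^n\to\mathbb R$. For $f\in\mathcal C(\Omega)$ put $p_f(A)=p_{|A|}((f(a))_{a\in A})$. This gives $\max_f$, $\mathrm{ave}_f$ and $\mathrm{sum}_f$ as special cases.

A **multiset** $\alpha$ is a finite sum of Dirac masses, and we regard clouds as multisets. Write $\alpha(f)=\int f\,d\alpha$, $|\alpha|=\alpha(1)$ and $\bar\alpha=\alpha/|\alpha|$. Tuples with distinct entries are dense in $\Omega^n$. Thus a nonempty multiset can be replaced by a cloud of the same size, with an arbitrarily small change in its support, its distribution and any finitely many sums. We use this freely.

### 2.2 Function Spaces and Approximation Error

Norms and distances between functions are uniform, and $\overline{\mathbb R}=[-\infty,\infty]$. For a family $\mathcal G$ of bounded functions on $\mathcal F(\Omega)$, let $\mathrm{Alg}(\mathcal G)$ be the closed algebra generated by $\mathcal G$ and the constants. A net of pairs of clouds $(A_i,B_i)$ is **$\mathcal G$-merging** if $g(A_i)-g(B_i)\to0$ for every $g\in\mathcal G$. The following is a standard quantitative form of the Stone–Weierstrass theorem.

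**Lemma 2.1** (Distance Lemma). *For bounded $F$, the number $2\,\mathrm{dist}(F,\mathrm{Alg}(\mathcal G))$ is the largest limit of $|F(A_i)-F(B_i)|$ attained along a $\mathcal G$-merging net.*

We also use the **Topological-UAT** ([13]; [3, Theorem 3.1]), which rests on [8]. It states that if $X$ is compact Hausdorff, $S\subseteq\mathcal C(X)$ separates points and contains a nonzero constant, and $\tau$ is continuous and non-polynomial, then $\mathrm{span}(\tau\circ\mathrm{span}\,S)$ is dense in $\mathcal C(X)$.

### 2.3 Compact Spaces of Point Clouds

Let $\mathcal K(\Omega)$ be the nonempty compact subsets of $\Omega$ with the metric $d_H$. Let $\mathcal P(\Omega)$ be the probability measures on $\Omega$ with the metric $d_W$. Both spaces are compact. We record the shape, distribution and size of a multiset by

$$\iota(\alpha)=(\mathrm{supp}\,\alpha,\ \bar\alpha,\ 1/|\alpha|)\in\mathcal K(\Omega)\times\mathcal P(\Omega)\times[0,1],$$

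and let $\mathcal X$ be the closure of $\iota(\mathcal F(\Omega))$.

By compactness of $\Omega^n$, the points of $\mathcal X$ with positive last coordinate are the points $\iota(\alpha)$. The others are the triples $(K,\mu,0)$ with $\mathrm{supp}\,\mu\subseteq K$. Indeed, this condition is closed. Conversely, each such triple is approached by $\iota(P+n\beta)$, where $P$ is a fine finite net in $K$, $\beta$ is a multiset in $K$ with $\bar\beta$ near $\mu$, and $n$ is large.

Call $F:\mathcal F(\Omega)\to\mathbb R$ **geometric** if it extends continuously to $\mathcal X$. Equivalently, $F$ is uniformly continuous for

$$d_H(A,B)+d_W(A,B)+\big|1/|A|-1/|B|\big|.$$

We write $F(K,\mu)$ for its value at $(K,\mu,0)$. This notation always presumes $\mathrm{supp}\,\mu\subseteq K$.

Sums require a larger space. Put $\langle t\rangle=\mathrm{dist}(t,\mathbb Z)$ and $0\cdot\infty=0$. An **extended counting measure** is a map $L:\mathcal C(\Omega)\to\overline{\mathbb R}$ such that:

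- **(S1)** $L(cf)=cL(f)$ for real $c$, and $L(f+g)=L(f)+L(g)$ unless the two terms are opposite infinities.
- **(S2)** $L(f)\ge0$ whenever $f\ge0$, and $L(1)\ge1$.
- **(S3)** $\langle L(f)\rangle\le L(\langle f\rangle)$ whenever $L(f)$ is finite.

Let $\mathcal S(\Omega)$ be the set of these maps, with the topology of pointwise convergence. Each axiom is a closed condition, so $\mathcal S(\Omega)$ is compact Hausdorff by Tychonoff's theorem. It contains every nonempty multiset, because $\langle\cdot\rangle$ is subadditive.

For example, on $[0,1]$ every cluster point of $n\delta_{1/n}$ sends a differentiable $f$ with $f(0)=0$ to $f'(0)$. Lebesgue measure satisfies the first two axioms but not the third.

### 2.4 Notation for Encoders and Decoders

A **feature space** is a dense linear subspace $V\subseteq\mathcal C(\Omega)$ containing the constants. We write $V_+$ for its nonnegative members. The main example is the space $\mathcal N^{\boldsymbol\sigma}$ of scalar networks of arbitrary width whose hidden layers have continuous non-polynomial activations $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_H)$.

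Fix $V$ and a decoder activation $\tau$. Networks with $k$ hidden decoder layers are defined by

$$\mathcal N_p^0=\mathrm{span}(\{1\}\cup\{p_f:f\in V\}),\qquad \mathcal N_p^{k+1}=\mathrm{span}(\tau\circ\mathcal N_p^k).$$

Let $\mathcal E_p^k(V)$ be the space of bounded functions on $\mathcal F(\Omega)$ that are uniform limits of members of $\mathcal N_p^k$. For sum-pooling we write $\mathcal E^k(V)$, or simply $\mathcal E^k$.

Unless stated otherwise, $\tau$ is continuous and has **two distinct asymptotes**:

$$\tau(t)-(a_\pm t+c_\pm)\to0\quad(t\to\pm\infty),\qquad (a_+,c_+)\ne(a_-,c_-).$$

Such a function is not a polynomial. Examples are the sigmoid, tanh, arctan, ReLU, leaky ReLU, ELU, softplus, GELU and SiLU.

**Lemma 2.2** (Staircase Lemma). *(a) Every $g\in\mathcal C(\overline{\mathbb R})$ is a uniform limit on $\mathbb R$ of one-hidden-layer $\tau$-networks belonging to $\mathcal C(\overline{\mathbb R})$. (b) Every $d_W$-uniformly continuous function on $\mathcal F(\Omega)$ belongs to $\mathcal E^1$.*

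## 3 Universality Results

### 3.1 General Pooling UAT

For a pooling $p$, let $W=\mathrm{span}\{p_f:f\in V\}$. Let $X_p$ be the closure in $\overline{\mathbb R}^W$ of the image of $A\mapsto(w(A))_{w\in W}$. We identify members of $\mathcal C(X_p)$ with the functions they induce on clouds.

**Proposition 3.1.** *For every pooling $p$ and every $k\ge2$,*

$$\mathcal E_p^1(V)\subseteq\mathcal E_p^k(V)=\mathcal C(X_p)=\mathrm{Alg}\{\tanh\circ\, w:w\in W\}.$$

This reduces the problem to understanding $X_p$. That is easy when $p$ is **stable**, meaning that $|p_n(x)-p_n(y)|\le\|x-y\|_\infty$ and $p_n(ax+c\mathbf 1)=ap_n(x)+c$ for $a\ge0$ and $c\in\mathbb R$. Maxima, averages, quantiles and trimmed means are stable. Define the pseudometric

$$d_p(A,B)=\sup\{|p_f(A)-p_f(B)|: f\text{ is 1-Lipschitz}\}.$$

**Corollary 3.2.** *Let $p$ be stable, $k\ge1$, and $\tau$ any continuous non-polynomial function. For bounded $F$,*

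$$\mathrm{dist}(F,\mathcal E_p^k(V))=\tfrac12\lim_{\delta\to0}\ \sup_{d_p(A,B)<\delta}|F(A)-F(B)|.$$

Distance functions show that $d_{\max}=d_H$, and Kantorovich–Rubinstein duality gives $d_{\rm ave}=d_W$. The zero-error case for these two poolings is Theorem 3.4 of [3].

### 3.2 DeepSets UAT

For sums, the main step is to show that our three axioms account for every constraint on limits of clouds.

**Theorem 3.3** (Density). *$\mathcal F(\Omega)$ is dense in $\mathcal S(\Omega)$.*

The proof first removes a discrete part of $L$ and approximates the rest by a measure with real weights. A Fourier argument makes the total weight of each cluster nearly integral. The individual weights are then rounded along trees.

**Theorem 3.4** (DeepSets-UAT). *Let $k\ge2$. A bounded function $F$ on $\mathcal F(\Omega)$ belongs to $\mathcal E^k(V)$ if and only if it has a continuous extension $\tilde F$ to $\mathcal S(\Omega)$ such that*

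$$L|_V=L'|_V\quad\Longrightarrow\quad\tilde F(L)=\tilde F(L').$$

*In particular, with unrestricted continuous encoders the closure is $\mathcal C(\mathcal S(\Omega))$.*

*Proof.* The map $f\mapsto\mathrm{sum}_f$ identifies $V$ with $W$. Restriction to $V$ is a continuous map $\mathcal S(\Omega)\to\overline{\mathbb R}^V$. By compactness and Theorem 3.3, its image is $X_{\rm sum}$. A continuous surjection between compact Hausdorff spaces is a quotient map. Hence $\mathcal C(X_{\rm sum})$ consists of the continuous functions on $\mathcal S(\Omega)$ that are constant on its fibers. Now apply Proposition 3.1. $\square$

No totally bounded metric can play the role here that $d_H$ and $d_W$ play in [3], because $\mathcal E^k$ is not separable. Indeed, for nonconstant $f\in V$ the functions $\tanh\circ\,\mathrm{sum}_{f-t}$, with $\min f<t<\max f$, are at mutual distance $2$. To separate $t$ from $t'$, take many copies of a multiset whose $f$-average lies strictly between them.

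### 3.3 Geometric Functions and Hulls

For geometric targets there is a concrete criterion. Define the **hull** of $K\in\mathcal K(\Omega)$ by

$$\widehat K=\{x\in\Omega:\ b(x)=0\text{ for every }b\in V_+\text{ that vanishes on a neighborhood of }K\}.$$

It is compact, contains $K$, and is monotone in $K$.

**Theorem 3.5** (Hull-UAT). *Let $F$ be geometric.*

*(a) For $k\ge2$, we have $F\in\mathcal E^k$ if and only if $F(K,\mu)=F(\widehat K,\mu)$ for all $(K,\mu)$.*

*(b) We have $F\in\mathcal E^1$ if and only if, in addition, $F(K,\mu)=G(K)+H(\mu)$ for some $G\in\mathcal C(\mathcal K(\Omega))$ and $H\in\mathcal C(\mathcal P(\Omega))$.*

The proof of (b) gives the bound

$$\mathrm{dist}(F,\mathcal E^1)\ge\tfrac14\big|F(K,\mu)-F(\Omega,\mu)-F(K,\mu')+F(\Omega,\mu')\big|.\tag{1}$$

For example, let $F$ be the product of the maximum and the mean of a cloud in $[0,1]$. Take $K=[0,\frac12]$, $\mu=\delta_{1/2}$ and $\mu'=\delta_0$. Then one hidden decoder layer has error at least $1/16$, for every continuous encoder. By the next result, two hidden decoder layers with ReLU encoders achieve arbitrarily small error.

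**Proposition 3.6.** *Let $\Omega=[0,1]^N$ and $V=\mathcal N^{\boldsymbol\sigma}$.*

*(a) If all activations are real-analytic, then $\widehat K=\Omega$ for every $K$.*

*(b) For one ReLU layer, $\widehat K\subseteq\mathrm{conv}\,K$, with equality when $K$ is connected.*

*(c) If some hull differs from $\Omega$, then adding one hidden layer at the input makes $\widehat K=K$ for every $K$. In particular, $\widehat K=K$ for two or more ReLU layers.*

### 3.4 The DeepSets Conjecture with Sum-Pooling

Zaheer et al. [17] conjectured that their model remains universal on countable and uncountable sets. The partial answer in [3] changes the pooling. For Hausdorff-continuous targets this change is unnecessary. The sum of a nonnegative function over any set is well defined in $[0,\infty]$, as the supremum of its finite partial sums.

**Corollary 3.7.** *Suppose $\widehat K=K$ for all $K$. Let $G\in\mathcal C(\mathcal K(\Omega))$ and $\epsilon>0$. There exist $\varphi\in V_+^m$ and a one-hidden-layer network $\rho$, extending continuously to $[0,\infty]^m$, such that*

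$$\Big|G(\overline E)-\rho\Big(\sum_{x\in E}\varphi(x)\Big)\Big|\le\epsilon\qquad\text{for every nonempty }E\subseteq\Omega.$$

*Proof.* By Lemma E.2, $G$ is uniformly approximable on clouds by functions $\sum_jc_j\exp(-\mathrm{sum}_{b_j})$ with $b_j\in V_+$. Apply Lemma 2.2(a) to $e^{-|t|}$ to obtain $\rho$, with $\varphi=(b_j)_j$. This proves the inequality for finite $E$. For general $E$, pass to the limit along its finite subsets, which converge to $\overline E$ in $d_H$. $\square$

## 4 Limitations of DeepSets

For stable poolings the closure does not depend on $V$. For sums it determines $V$.

**Theorem 4.1** (Rigidity). *Let $k\ge1$, and let $g\in\mathcal C(\Omega)$ take both signs. The distance from $\tanh\circ\,\mathrm{sum}_g$ to $\mathcal E^k(V)$ is $0$ if $g\in V$ and $1$ otherwise. Consequently, for feature spaces $V$ and $V'$, we have $\mathcal E^k(V)\subseteq\mathcal E^k(V')$ if and only if $V\subseteq V'$.*

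Call $K,K'\in\mathcal K(\Omega)$ **inseparable** if every $f\in V$ that is nonnegative near $K$ and nonpositive near $K'$ vanishes on $K\cup K'$.

**Theorem 4.2** (Exact Error). *For geometric $F$ and $k\ge2$,*

$$\mathrm{dist}(F,\mathcal E^k)=\tfrac12\max|F(K,\mu)-F(K',\mu)|,$$

*where the maximum is over inseparable $K,K'$ and all $\mu$ supported in $K\cap K'$. Every $K$ is inseparable from $\widehat K$.*

For analytic encoders on the cube, the identity theorem shows that any two intersecting sets are inseparable. The resulting lower bound needs no assumption on the decoder.

**Theorem 4.3.** *Let $\Omega=[0,1]^N$, let $\varphi:\mathbb R^N\to\mathbb R^m$ be real-analytic, and let $\rho:\mathbb R^m\to\mathbb R$ be any function. For geometric $F$ and any $K,K'\supseteq\mathrm{supp}\,\mu$,*

$$\|F-\rho\circ\mathrm{sum}_\varphi\|\ge\tfrac12|F(K,\mu)-F(K',\mu)|.$$

*In particular, taking $K'=\Omega$, such models approximate no nonconstant $d_H$-uniformly continuous function.*

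We can now verify the table in the introduction. The zeros follow from Theorem 3.5(b) and Proposition 3.6, since passing to the convex hull preserves diameter. For the first row, compare a corner of the cube with the whole cube. The resulting bound is half the range of the target, which a constant attains. For the remaining entry, the boundary of the cube is connected, so its hull is the whole cube. The target takes the values $1/2$ and $0$ on these two sets, and Theorem 4.2 applies.

## 5 Conclusion

Sum-pooling has an exact universality theorem over all cardinalities, as max-pooling and average-pooling do. Unlike theirs, its closure depends on the encoder and on whether the decoder has more than one hidden layer. Two questions remain open here. For one hidden decoder layer, our intrinsic criterion covers geometric targets only. We also give no bounds on the width needed for a prescribed accuracy.

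# Appendix

## A Distance and Staircase Lemmas

*Proof of Lemma 2.1.* Along a merging net, $g(A_i)-g(B_i)\to0$ for every $g\in\mathrm{Alg}(\mathcal G)$. So every limit in the statement is at most twice the distance.

Conversely, take a finite tuple $\mathbf g$ from $\mathcal G$ and $\delta>0$. Let $\omega$ be the supremum of $|F(A)-F(B)|$ over pairs with $\|\mathbf g(A)-\mathbf g(B)\|_\infty<\delta$. The Lipschitz function

$$\psi(z)=\inf_B\big\{F(B)+2\|F\|\delta^{-1}\|z-\mathbf g(B)\|_\infty\big\}$$

satisfies $F-\omega\le\psi\circ\mathbf g\le F$. By the Weierstrass theorem, $\psi\circ\mathbf g+\omega/2\in\mathrm{Alg}(\mathcal G)$. Hence $\omega$ is at least twice the distance.

For each $(\mathbf g,\delta)$, choose such a pair with $|F(A)-F(B)|\ge\omega-\delta$. These pairs form a merging net. Pass to a subnet along which the difference converges. $\square$

*Proof of Lemma 2.2.* If $a_+\ne a_-$, then $\tau(t+1)-\tau(t)$ has distinct finite limits at $\pm\infty$. Otherwise $2\tau(t)-\tau(2t)$ does. Rescaling and adding a constant gives a network $s$ with $s(-\infty)=0$ and $s(\infty)=1$.

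Choose $-\infty=t_0<t_1<\dots<t_{r+1}=\infty$ so that $g$ oscillates by at most $\epsilon$ on each $[t_j,t_{j+1}]$. Put

$$g_\lambda(t)=g(t_0)+\sum_{j=1}^r\big(g(t_j)-g(t_{j-1})\big)\,s(\lambda(t-t_j)).$$

With $1_{[0,\infty)}$ in place of $s$, this is within $\epsilon$ of $g$. Restoring $s$ changes the term with $t_j$ nearest to $t$ by at most $(1+\|s\|)\epsilon$. It changes the other terms by amounts tending to zero uniformly in $t$ as $\lambda\to\infty$. So there is $\lambda_0$ with $\|g-g_\lambda\|\le(3+\|s\|)\epsilon$ for **all** $\lambda\ge\lambda_0$. This proves (a).

For $f\in V$ we have $\mathrm{sum}_{f-t_j}(A)=|A|(\mathrm{ave}_f(A)-t_j)$. Hence $A\mapsto g_{\lambda_0|A|}(\mathrm{ave}_f(A))$ belongs to $\mathcal N^1_{\rm sum}$, and so $g\circ\mathrm{ave}_f\in\mathcal E^1$. Take $g=\tanh$ and apply the Topological-UAT on $\mathcal P(\Omega)$ to obtain (b). $\square$

## B General Pooling UAT

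*Proof of Proposition 3.1.* The family $S=\{1\}\cup\{\tanh\circ\,w:w\in W\}$ separates the points of $X_p$, so the last equality is the Stone–Weierstrass theorem. By Lemma 2.2(a), $S\subseteq\mathcal E_p^1$. Each $\mathcal E_p^k$ is a closed linear space, and $\tau\circ\mathcal E_p^k\subseteq\mathcal E_p^{k+1}$. The Topological-UAT and induction give $\mathcal C(X_p)\subseteq\mathcal E_p^k$ for $k\ge2$.

For the reverse inclusion, let $\mathcal L$ be the vector lattice generated by $W$. Its members are finite maxima of finite minima of members of $W$. They therefore extend to continuous maps $X_p\to\overline{\mathbb R}$. Put

$$\tau_0(t)=a_+\max(t,0)+a_-\min(t,0),\qquad\Theta(t,u)=\tau(t+u)-\tau_0(t).$$

Setting $\Theta(\pm\infty,u)=a_\pm u+c_\pm$ makes $\Theta$ continuous on $\overline{\mathbb R}\times\mathbb R$. For $\ell\in\mathcal L$ and $h\in\mathcal C(X_p)$,

$$\tau(\ell+h)=\tau_0(\ell)+\Theta(\ell,h)\in\mathcal L+\mathcal C(X_p).\tag{2}$$

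By induction, every network has the form $\ell+h$. If the network is bounded, then $\ell$ is bounded on a dense subset of $X_p$, so $\ell\in\mathcal C(X_p)$. A network at finite distance from a bounded function is bounded. Hence $\mathcal E_p^k\subseteq\mathcal C(X_p)$ for all $k\ge1$. $\square$

*Proof of Corollary 3.2.* Stability gives $\|p_f\|\le\|f\|$ and $\|p_f-p_g\|\le\|f-g\|$. So $W\subseteq\mathcal C(X_p)$, and the Topological-UAT yields $\mathcal E_p^k=\mathrm{Alg}\{p_f:f\in V\}$ for $k\ge1$. By Lemma 2.1 it remains to show that a net is merging for this family exactly when $d_p(A_i,B_i)\to0$.

If $d_p(A_i,B_i)\to0$, use homogeneity and the density of Lipschitz functions. For the converse, restrict the supremum defining $d_p$ to functions vanishing at a fixed point. By Arzelà–Ascoli, these are covered by finitely many $\delta$-balls with centers in $V$. Thus $\limsup d_p(A_i,B_i)\le2\delta$ for every $\delta>0$. $\square$

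## C Density of Point Clouds

*Proof of Theorem 3.3.* Fix $L\in\mathcal S(\Omega)$, $\varphi=(f_1,\dots,f_m)\in\mathcal C(\Omega)^m$ and $\epsilon>0$. We construct a nonempty multiset whose $f_i$-sum is within $3\epsilon$ of $L(f_i)$ when that value is finite. When $L(f_i)=\pm\infty$, the sum multiplied by $\pm1$ will exceed $1/\epsilon-2\epsilon$. This suffices by Sec. 2.1.

Choose $\eta>0$ so that $\|\varphi(x)-\varphi(y)\|_\infty\le\epsilon/m$ whenever $|x-y|\le7\eta$. Note that (S1) and (S2) make $L$ monotone.

**Step 1: removing the discrete part.** Let $O$ be the union of the sets $\{g>0\}$ over all $g\ge0$ with $L(g)<\infty$, and let $D=\Omega\setminus O$. By compactness and monotonicity, $L$ is finite on functions with compact support in $O$. By the Riesz representation theorem, it is given on these functions by a Radon measure $\nu$ on $O$.

Let $U$ be open with $\overline U\subseteq O$. Choose continuous $0\le h_j\le1_U$ converging pointwise to $1_U$. By (S3) and dominated convergence,

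$$\langle\nu(U)\rangle=\lim_j\langle\nu(h_j)\rangle\le\lim_j\nu(\langle h_j\rangle)=0.$$

So small open balls about $x\in O$ have integer mass. These masses decrease to $\nu(\{x\})$, and so eventually equal it. Hence $\nu$ is a finite multiset on each compact subset of $O$. If $D$ is empty, then $L=\nu$ and we are done.

Otherwise choose $\eta/2<r<r'<\eta$ so that no atom of $\nu$ has distance from $D$ in $[r,r']$. Let $Y=\{x\in\Omega:d(x,D)\le r'\}$. Choose a continuous $\chi:\Omega\to[0,1]$ equal to $1$ where $d(x,D)\le r$ and to $0$ where $d(x,D)\ge r'$. For $h\in\mathcal C(Y)$ put $L'(h)=L(\chi h)$, extending $\chi h$ by zero. Then

$$L(f)=\alpha_0(f)+L'(f|_Y),$$

where $\alpha_0$ is the finite multiset $\nu|_{\Omega\setminus Y}$. The functional $L'$ is positive and satisfies (S1). It has two further properties.

1. If $h\ge0$ is positive somewhere on $D$, then $L'(h)=\infty$, by the definition of $D$.
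2. If $h$ is integer-valued, then $L'(h)\in\mathbb Z\cup\{\pm\infty\}$. Indeed, $\langle\chi h\rangle$ is supported where $r\le d(x,D)\le r'$. So $L(\langle\chi h\rangle)=0$ and (S3) applies.

**Step 2: real weights.** A *box condition* is a finite list of requirements $\lambda(h_i)\in I_i$, with $h_i\in\mathcal C(Y)$. Here $I_i$ is an open interval containing $L'(h_i)$ if that value is finite, and an open half-line tending to it otherwise. We claim that every box condition is met by a finitely supported measure $\lambda\ge0$ on $Y$.

Suppose not. The convex cone of vectors $(\lambda(h_i))_i$ then misses the open box $\prod_iI_i$. By separation, there is a vector $c$ such that $h=\sum_ic_ih_i\ge0$ on $Y$, while $c\cdot y<0$ throughout the box. As $c\cdot y$ is bounded above on the box, no term $c_iL'(h_i)$ is $+\infty$. Choose $y$ in the box with $y_i=L'(h_i)$ whenever the latter is finite. Then

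$$0\le L'(h)=\sum_ic_iL'(h_i)\le c\cdot y<0,$$

a contradiction.

**Step 3: integer cluster totals.** Declare two points of $Y$ equivalent if a finite chain in $Y$ with steps at most $\eta$ joins them. There are finitely many classes $Y_1,\dots,Y_s$, each open and closed in $Y$. We claim that, for every $\gamma\in(0,\frac12)$, every box condition has a solution with $\langle\lambda(Y_j)\rangle<\gamma$ for all $j$.

The argument is modeled on the Fourier proofs of Kronecker's theorem [5]. For an integer $R$, expand

$$\Phi(y)=\prod_{j=1}^s\frac{4^R\cos^{2R}(\pi y_j)}{\binom{2R}{R}}=\sum_{w\in\mathbb Z^s,\ \|w\|_\infty\le R}c_w\cos(2\pi w\cdot y).$$

Here $c_w\ge0$ and $c_0=1$. If some $\langle y_j\rangle\ge\gamma$, then $\Phi(y)\le(2R+1)^s\cos^{2R}(\pi\gamma)$. Fix $R$ so that this bound is less than $1/2$.

Put $u_w=\sum_jw_j1_{Y_j}$. By property 2, $L'(u_w)$ is an integer or infinite. For each $w$ in the expansion with $L'(u_w)$ an integer, add the requirement $|\lambda(u_w)-L'(u_w)|<1/4$ to the box condition. Let $\lambda_0$ be a solution. By Step 2 there is another solution $\lambda_1$ for which $|\lambda_1(u_w)-\lambda_0(u_w)|$ is as large as we wish for all the remaining $w$.

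Every $\lambda_t=(1-t)\lambda_0+t\lambda_1$, with $0\le t\le1$, is again a solution. In the integer case, $\cos(2\pi\lambda_t(u_w))\ge0$ for all $t$. In the infinite case,

$$\Big|\int_0^1\cos(2\pi\lambda_t(u_w))\,dt\Big|\le\frac1{\pi|\lambda_1(u_w)-\lambda_0(u_w)|}.$$

Since $c_0=1$, we can make the average over $t$ of $\Phi(\lambda_t(Y_1),\dots,\lambda_t(Y_s))$ exceed $1/2$. Some $\lambda_t$ then has the claimed property.

**Step 4: rounding.** Let $y_1,\dots,y_l$ be an $\eta$-net in $D$. Put $b_i(x)=\max(0,1-|x-y_i|/\eta)$ and $q=m+s+l$. By property 1, the following is a box condition:

- $|\lambda(f_i)-L'(f_i)|<\epsilon$ when $L'(f_i)$ is finite;
- $\pm\lambda(f_i)>1/\epsilon+|\alpha_0(f_i)|$ when $L'(f_i)=\pm\infty$;
- $\lambda(b_i)>q(q+1)$ for every $i$.

Apply Step 3 with $s\gamma\max_i\|f_i\|\le\epsilon$. By Carathéodory's theorem for cones, we may assume that $\lambda$ has at most $q$ atoms, without changing the integrals of the $f_i$, $1_{Y_j}$ and $b_i$.

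Call an atom *heavy* if its mass exceeds $q+1$. Each $y_i$ has a heavy atom within distance $\eta$. So every point of $Y$ has a heavy atom of its own class within distance $3\eta$. Change the mass of one heavy atom in each class by less than $\gamma$, so that all class totals become integers. This changes $\lambda(\varphi)$ by at most $\epsilon$, and the heavy atoms retain mass greater than $q$.

Any two heavy atoms in one class are joined by a chain of heavy atoms with steps at most $7\eta$. To see this, replace each point of an $\eta$-chain by a nearby heavy atom. The atoms of each class therefore carry a tree with edges of length at most $7\eta$, rooted at a heavy atom, in which all non-heavy atoms are leaves.

For a non-root atom $x$, let $x'$ be its parent. Let $t_x$ be the fractional part of the total mass of $x$ and its descendants. For $\kappa_x\in\{0,1\}$ put

$$\alpha=\lambda+\sum_x(\kappa_x-t_x)(\delta_x-\delta_{x'}).$$

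Every atom together with its descendants has integer $\alpha$-mass, so every single atom does too. A non-heavy atom receives its old mass rounded down, plus $\kappa_x$. The mass of a heavy atom changes by less than $q$. Hence $\alpha$ is a nonempty multiset.

We choose $\kappa$ by the usual extreme-point argument, as in [2]. Consider the polytope of vectors with entries $\kappa_x\in[0,1]$ satisfying

$$\sum_x(\kappa_x-t_x)(\varphi(x)-\varphi(x'))=0.$$

It contains $(t_x)_x$. Since there are $m$ equations, an extreme point has at most $m$ non-integer entries. Rounding those entries gives $\|\alpha(\varphi)-\lambda(\varphi)\|_\infty\le m\cdot\epsilon/m=\epsilon$. The multiset $\alpha_0+\alpha$ has the required sums. $\square$

## D Rigidity and Exact Error

In this section, "merging" refers to the family $\{\tanh\circ\,\mathrm{sum}_f:f\in V\}$, which generates $\mathcal E^k$ for $k\ge2$. We use Dirichlet's theorem [5]: for real $c_1,\dots,c_m$ and an integer $Q\ge2$, there is an integer $1\le q\le Q^m$ with $\langle qc_j\rangle\le1/Q$ for all $j$.

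*Proof of Theorem 4.1.* The case $g\in V$ follows from Lemma 2.2(a) and Proposition 3.1. Let $g\notin V$, and fix $\varphi\in V^m$ and $T>0$.

Since $g$ is not in the span of the components of $\varphi$, there is a finitely supported signed measure $\beta$ with $\beta(\varphi)=0$ and $\beta(g)=2T+\|g\|+1$. By Dirichlet's theorem, some positive integer multiple of $\beta$ has coefficients as close to integers as we wish. We thus obtain multisets $\alpha,\alpha'$ with

$$\|\alpha(\varphi)-\alpha'(\varphi)\|_\infty<1/T,\qquad\alpha(g)-\alpha'(g)>2T+\|g\|.$$

As $g$ takes both signs, we can add the same points to both multisets until $\alpha'(g)\in[-T-\|g\|,-T]$. Then $\alpha(g)>T$. Letting $\varphi$ and $T$ grow gives a merging net along which the values of the target differ by $2$ in the limit. By Lemma 2.1 the distance is at least $1$, and the zero function attains this.

Finally, any $g\in V\setminus V'$ is nonconstant, so it takes both signs after a suitable constant is subtracted. This gives the last assertion. $\square$

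**Lemma D.1** (Balancing). *Let $Z\subseteq\mathbb R^m$ be nonempty and bounded, and let $v$ be a finite sum of members of $Z$. Suppose every linear functional that is nonnegative on $Z$ vanishes at $v$. Then there are finite sums $w$ of members of $Z$ with $\|v+w\|$ arbitrarily small. Repetitions and the empty sum are allowed.*

*Proof.* By separation, $-v$ lies in the closed convex cone generated by $Z$. Fix $Q\ge2$. By Carathéodory's theorem there are $z_1,\dots,z_m\in Z$ and $c_j\ge0$ with $\|v+\sum_jc_jz_j\|\le Q^{-m-1}$. Choose $1\le q\le Q^m$ and integers $n_j\ge0$ with $|qc_j-n_j|\le1/Q$. Then $w=(q-1)v+\sum_jn_jz_j$ satisfies

$$\|v+w\|\le\big(1+m\sup_{z\in Z}\|z\|\big)/Q.\qquad\square$$

*Proof of Theorem 4.2.* **Lower bound.** Let $K,K'$ be inseparable and let $\mu$ be supported in both. Fix $\varphi\in V^m$ and $\epsilon>0$. Let $U,U'$ be the $\epsilon$-neighborhoods of $K,K'$, and let $P\subseteq K$ and $P'\subseteq K'$ be finite $\epsilon$-nets. By inseparability, Lemma D.1 applies to

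$$Z=\varphi(U)\cup(-\varphi(U')),\qquad v=\mathrm{sum}_\varphi(P)-\mathrm{sum}_\varphi(P').$$

It gives multisets $\alpha\supseteq P$ in $U$ and $\alpha'\supseteq P'$ in $U'$ whose $\varphi$-sums differ by less than $\epsilon$.

Choose a multiset $\beta$ in $\mathrm{supp}\,\mu$ with $d_W(\bar\beta,\mu)<\epsilon$. For large $n$, the points $\iota(\alpha+n\beta)$ and $\iota(\alpha'+n\beta)$ are within $\epsilon$ of $(K,\mu,0)$ and $(K',\mu,0)$ in each coordinate. The difference of the sums is unchanged. Indexing these pairs by $(\varphi,\epsilon)$ gives a merging net, and Lemma 2.1 gives the bound.

**Upper bound.** Take a merging net attaining twice the distance. After passing to a subnet, $\iota(A_i)\to(K,\mu,t)$ and $\iota(B_i)\to(K',\mu',t')$. The feature $f=1$ gives $t=t'$, and Lemma 2.2(b) gives $\mu=\mu'$. If $t>0$, then $K=\mathrm{supp}\,\mu=K'$ and the distance is zero.

Suppose $t=0$. If $f\in V$ is nonnegative near $K$ and nonpositive near $K'$, then eventually

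$$\mathrm{sum}_f(A_i)\ge\max_{A_i}f\ge0\ge\min_{B_i}f\ge\mathrm{sum}_f(B_i).$$

Merging forces both outer terms to tend to zero. So $f$ vanishes on $K\cup K'$. Thus $K$ and $K'$ are inseparable, and $|F(K,\mu)-F(K',\mu)|$ is twice the distance.

**Hulls.** Let $f\in V$ be nonnegative on an open set $U\supseteq\widehat K$ and nonpositive near $K$. Then $f$ vanishes near $K$. By compactness, some $b\in V_+$ vanishes near $K$ and is positive on $\Omega\setminus U$. For large $C$, the function $f+Cb$ belongs to $V_+$ and vanishes near $K$. Both it and $b$ therefore vanish on $\widehat K$, and so does $f$. $\square$

## E Hull UAT

Let $\mathcal G_+=\{\exp(-\mathrm{sum}_b):b\in V_+\}$. These are the test functions used in Laplace functionals of point processes. The family contains $1$ and is closed under products. Lemma 2.2(a) therefore gives

$$\mathrm{Alg}(\mathcal G_+)=\overline{\mathrm{span}}\,\mathcal G_+\subseteq\mathcal E^1.$$

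Call a geometric function *hull-invariant* if it satisfies the condition in Theorem 3.5(a).

**Lemma E.1.** *Let $(A_i,B_i)$ be $\mathcal G_+$-merging, with $\iota(A_i)\to(K,\mu,t)$ and $\iota(B_i)\to(K',\mu',t')$. Either these limits coincide, or $t=t'=0$ and there is a compact $J\supseteq K\cup K'$ such that*

$$F(K,\mu)=F(J,\mu),\qquad F(K',\mu')=F(J,\mu')$$

*for every hull-invariant $F$.*

*Proof.* Taking $b=1$ gives $t=t'$. If $t>0$, the limits come from multisets that agree on $V_+$. Since $V_+$ spans $V$, they coincide.

Let $t=0$. If $b\in V_+$ vanishes near $K$, then eventually $\mathrm{sum}_b(A_i)=0$. Hence $\max_{B_i}b\le\mathrm{sum}_b(B_i)\to0$, and $b$ vanishes on $K'$. So $K'\subseteq\widehat K$, and likewise $K\subseteq\widehat{K'}$.

Let $J$ be the intersection of all compact sets that contain $K$ and equal their own hull; $\Omega$ is one such set. Monotonicity gives $\widehat J=J$. By the two inclusions above, starting from $K'$ produces the same $J$.

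Consider the compact sets $M$ with $K\subseteq M\subseteq J$ and $F(M,\mu)=F(K,\mu)$. They form a nonempty compact family in $\mathcal K(\Omega)$. Choose a member $M$ minimizing $\sum_n2^{-n}d(x_n,M)$, where $(x_n)$ is dense in $\Omega$. This member is maximal under inclusion. Its hull also belongs to the family, so $\widehat M=M$, and therefore $M=J$. The argument for $K'$ is the same. $\square$

**Lemma E.2.** *If $F$ is hull-invariant and $F(K,\mu)$ does not depend on $\mu$, then $F\in\overline{\mathrm{span}}\,\mathcal G_+$.*

*Proof.* Take a $\mathcal G_+$-merging net attaining the value in Lemma 2.1, and pass to a subnet converging in $\mathcal X\times\mathcal X$. By Lemma E.1, $F$ has the same value at the two limits. So the distance is zero. $\square$

*Proof of Theorem 3.5(a).* Necessity follows from Theorem 4.2. For sufficiency, let $\mathcal G=\mathcal G_+\cup\{\mathrm{ave}_f:f\in V\}$. A $\mathcal G$-merging net that converges in $\mathcal X\times\mathcal X$ has $\mu=\mu'$. By Lemma E.1, a hull-invariant $F$ takes equal values at the two limits. Lemma 2.1 gives $F\in\mathrm{Alg}(\mathcal G)$. This is contained in $\mathcal E^k$, which is a closed algebra containing $\mathcal G$. $\square$

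*Proof of Theorem 3.5(b) and inequality (1).* Suppose $F$ is hull-invariant and has the stated form. Regard $H$ as the function $A\mapsto H(\bar A)$. Then $H\in\mathcal E^1$ by Lemma 2.2(b), and $F-H\in\mathcal E^1$ by Lemma E.2.

For the converse, let $\Psi\in\mathcal N^1_{\rm sum}$ be bounded. By (2),

$$\Psi=\sum_jc_j\tau_0(\mathrm{sum}_{f_j})+\sum_jg_j(\mathrm{sum}_{f_j}),\qquad g_j\in\mathcal C(\overline{\mathbb R}).$$

The first sum is bounded, and it is multiplied by $n$ when a multiset $\alpha$ is replaced by $n\alpha$. So it is zero.

Let $\mu,\mu'$ be supported in $K$. Choose finite $\epsilon$-nets $P$ in $K$ and $P'\supseteq P$ in $\Omega$. Choose multisets $\beta,\beta'$ on $P$ whose normalizations are within $2\epsilon$ of $\mu,\mu'$. We may require that $\beta(f_j)$ and $\beta'(f_j)$ are nonzero for every $f_j$ not identically zero on $P$. This is possible because rational weights are dense in the simplex, and we exclude only finitely many proper affine subsets of it.

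For a function $\Phi$ on multisets, put

$$\Delta_n\Phi=\Phi(n\beta+P)-\Phi(n\beta+P')-\Phi(n\beta'+P)+\Phi(n\beta'+P').$$

If $f_j$ vanishes on $P$, its contribution to $\Delta_n\Psi$ is zero. Otherwise its first two terms tend to the same value $g_j(\pm\infty)$, and so do its last two. Hence $\Delta_n\Psi\to0$, and $\limsup_n|\Delta_nF|\le4\|F-\Psi\|$. Letting $\epsilon\to0$ proves (1).

Now let $F\in\mathcal E^1$ and put $H(\mu)=F(\Omega,\mu)$. By (1), the difference $G(K)=F(K,\mu)-H(\mu)$ does not depend on $\mu$. It is continuous, because $(K,\mu)\mapsto K$ is a continuous surjection of compact metric spaces. Hull-invariance follows from part (a), since $\mathcal E^1\subseteq\mathcal E^2$. $\square$

## F Hulls of Neural Encoders

*Proof of Proposition 3.6.* (a) An analytic function that vanishes on a nonempty relatively open subset of the cube is zero.

(b) A point outside $\mathrm{conv}\,K$ is strictly separated from $K$ by an affine function. The ReLU of that function excludes the point from $\widehat K$.

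Now let $K$ be connected, and let $f\in V$ vanish on a relatively open set $U\supseteq K$. On $\Omega$, write $f=\ell_0+\sum_jc_j|\ell_j|$ with affine $\ell_j$ and $c_j\ne0$, where the hyperplanes $\{\ell_j=0\}$ are distinct and meet the interior of $\Omega$. Suppose one of them meets $K$. By convexity it then meets $U\cap\mathrm{int}\,\Omega$, and it does so at some point lying on none of the others. There $f$ is not differentiable, which contradicts $f|_U=0$.

So $K$ lies in one cell of the hyperplane arrangement. The function $f$ is affine on the intersection of this cell with $\Omega$, and vanishes on an open part of it. It therefore vanishes on the whole intersection, which contains $\mathrm{conv}\,K$.

(c) By hypothesis, some $b\in V_+$ vanishes near a point $x_0$ and is positive at a point $x_1$. Then $h(t)=b(x_0+t(x_1-x_0))$ is nonnegative on $[0,1]$. For some $\gamma>0$, it is zero on $[0,\gamma]$ and positive on $[1-\gamma,1]$.

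Given $x\notin K$, density provides a one-hidden-layer network $g:\Omega\to(0,1)$ with $g<\gamma$ on $K$ and $g(x)>1-\gamma$. The network $h\circ g$ has one more hidden layer than $b$. It is nonnegative, vanishes near $K$, and is positive at $x$. The ReLU statement follows from (b) by induction on depth. $\square$

## G Analytic Encoders with Arbitrary Decoders

Here the sums must match exactly. The argument is in the spirit of the averaging sets of [12].

*Proof of Theorem 4.3.* Choose an analytic map $\psi=(\psi_1,\dots,\psi_r)$, with $r\ge1$, such that $1,\psi_1,\dots,\psi_r$ are linearly independent and their span contains the components of $\varphi$. It suffices to find clouds of equal size and equal $\psi$-sums that are arbitrarily close to $(K,\mu,0)$ and $(K',\mu,0)$ in $\mathcal X$. Every decoder gives such clouds the same output.

Fix $\epsilon>0$ and a Euclidean open ball $U\subseteq\Omega$ lying within $\epsilon$ of a point of $\mathrm{supp}\,\mu$. The vectors $\partial_j\psi(x)$, for $x\in U$, span $\mathbb R^r$. Otherwise a nontrivial combination of the $\psi_i$ would be constant on $U$, and hence everywhere. So

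$$\Gamma(x_1,\dots,x_r)=\sum_i\psi(x_i)$$

is a submersion on some nonempty open set $B\subseteq U^r$. In particular, $\Gamma(B)-\Gamma(B)$ is a neighborhood of zero.

Take multisets $P$ in $K$ and $P'$ in $K'$, of equal size, whose supports are $\epsilon$-nets of $K$ and $K'$. For a large integer $j$ there are $x,x'\in B$ with

$$P(\psi)+j\,\Gamma(x)=P'(\psi)+j\,\Gamma(x').$$

Add $j$ copies of the tuple $x$ to $P$, and $j$ copies of $x'$ to $P'$. Then add the same large multiset $n\beta$ to both, as in the proof of Theorem 4.2. The resulting multisets have a common size $M$ and equal $\psi$-sums. They are within $\epsilon$ of the two target triples in each coordinate.

It remains to remove repeated points. List the multisets as tuples in $B\times\Omega^{M-r}$. The summation map $\Sigma(a)=\sum_i\psi(a_i)$ is continuous and open on this set. Let $O,O'$ be small open neighborhoods of the two tuples in it, and let $O_0,O_0'$ be their open dense subsets of tuples with distinct entries. Then $\Sigma(O_0)$ is open and dense in $\Sigma(O)$, and $\Sigma(O_0')$ is open and dense in $\Sigma(O')$. Since $\Sigma(O)\cap\Sigma(O')$ is open and nonempty, $\Sigma(O_0)$ meets $\Sigma(O_0')$. This gives the required clouds. $\square$
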